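# An Almost Polynomial Price for Not Knowing the Order of a Classifier Chain, under Near-Exponential LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier chain predicts $q$ labels one after another, using earlier labels as features for later ones. On separable data, its error after $m$ examples is at most about $\Lambda/m$, where $\Lambda$ is the squared radius of the data times the sum of the inverse squared margins along the chain. Liu, Tsang and Müller (2017) propose to learn the order that minimizes $\Lambda$. We show that, in the worst case, no efficient method approaches the performance of that order, whether or not it builds a chain.

We assume that learning with errors (LWE) in dimension $n$, with polynomial modulus, cannot be solved in time $2^{n^\beta}$ for any $\beta<1$. Then, for every $\delta\in(0,1)$ and every polynomial-time learner, there are noise-free multi-label problems on which its Hamming loss is still at least $2/5$ after $2^{(\log q)^{1-\delta}}\Lambda$ examples, where $\Lambda$ refers to the best order. This remains true with any fixed polynomial in $q$ of additional examples. In contrast, $O(\Lambda)$ examples suffice for small constant error when the best order is given, and $O(\Lambda+q\log q)$ suffice in exponential time. We obtain the same factor, without the additional examples, for multiclass chains that eliminate one class at a time. Greedy easy-to-hard ordering loses at most a factor $q$, up to logarithms. Whether a fixed power of $q$ must be lost remains open.

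**Keywords:** Multiclass Classification, Multi-label Classification, Classifier Chain, Easy-to-hard Learning, Computational Sample Complexity

## 1. Introduction

In many prediction problems, some outputs become easy once others are known. The tag *harbor* may be hard to detect in an image, but easy to decide given the tags *boat* and *shore*. A classifier chain (Read et al., 2009) exploits this by predicting the labels in sequence and passing each answer on. Its success depends on the order, which the training data do not supply.

Liu and Tsang (2015) and Liu, Tsang and Müller (2017) made this dependence quantitative. If the data lie in a ball of radius $R$ and the classifiers along the chain have margins $\gamma^1,\dots,\gamma^q$, their error bound is governed by $R^2\sum_j(\gamma^j)^{-2}$. Write $\Lambda$ for the minimum of this quantity over all orders. They ask how the best chain can be found.

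The purpose of finding that chain is to predict well from about $\Lambda$ examples. A learner might achieve this without finding any order, for instance with an ensemble, an undirected model or a neural network. Hardness of optimizing the order would say nothing about such learners. We therefore ask: *can any efficient learner predict as well as the best chain?*

Under a near-exponential LWE assumption (Assumption 1), the answer is no, by an almost polynomial factor. The table gives the number of examples needed for small constant error in multi-label classification. Here $\delta\in(0,1)$ and $C$ are arbitrary constants.

| Order | Running time | Number of examples |
|---|---|---|
| best order given | polynomial | $O(\Lambda)$ suffice |
| unknown | exponential | $O(\Lambda+q\log q)$ suffice |
| unknown | polynomial | $\tilde O(q\Lambda+q)$ suffice |
| unknown | polynomial, any learner | $2^{(\log q)^{1-\delta}}\Lambda+q^C$ do not suffice in the worst case, under Assumption 1 |

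The last row is our main result, Theorem 8. The first three follow from standard arguments, and show that the obstacle is computational and comes from the order. The hard problems are synthetic and high-dimensional, but have no label noise. Each label is linearly separable on its own, and a good order is described by naming at most $(\log q)^\delta$ labels that should come first.

The proof starts from a linear rule that decrypts LWE ciphertexts except on rare inputs, where it may be wrong by a huge amount. We cover these inputs by a few rare labels, hidden in a large family of labels that can all be computed without the secret key. A chain that begins with the right members of the family learns them cheaply and uses them to overrule the linear rule. Choosing those members amounts to knowing the key.

Section 2 reviews earlier work and states the assumption. Section 3 develops the tools and treats multiclass classification. Section 4 proves the multi-label theorem. Section 5 gives the upper bounds and revisits the dynamic program of Liu, Tsang and Müller (2017). Section 6 concludes.

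**Notations:** We write $\log$ for the base-2 logarithm, $\|\cdot\|$ for the Euclidean norm and $\mathbf e_t$ for the $t$-th standard basis vector. A *learner* is a possibly randomized algorithm that receives $m$ independent examples from a distribution $\mathcal D$ and a test instance, and predicts its output. It is *efficient* if it runs in time polynomial in the bit length of its input. Errors are expectations over the sample, the test example and the learner's coins. Coordinates are rational, and biases are represented by a constant coordinate.

## 2. Related Work and Problems

### 2.1 Multiclass Classification

Rifkin and Klautau (2004) defend one-vs-rest and ask whether relations between classes can be used to do better. Daniely et al. (2012) compare the standard reductions to binary classification. Bounds in terms of summed inverse squared margins go back to perceptron decision trees (Shawe-Taylor and Cristianini, 1998) and decision DAGs (Platt et al., 2000). Such bounds certify a structure once it has been found. They leave open whether an efficient learner can attain the bound of the best structure.

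### 2.2 Multi-label Classification

Read et al. (2021) survey four responses to the problem of label order: ensembles of random chains, heuristics, search, and architectures that avoid an order. Theorem 8 applies to every polynomial-time method of each kind.

Teisseyre (2016) studies order selection for logistic chains. Kim et al. (2025) show that a poor generation order can create hard prediction problems, and find empirically that adaptive ordering avoids them. For Bayesian networks, finding a good structure is hard (Chickering, 1996; Bhattacharyya et al., 2024), but those results restrict the form of the learner's output. We know of no earlier lower bound that compares unrestricted learners with the margin bound of the best chain.

### 2.3 Hardness of Learning

Decatur et al. (1999) showed that efficient learners can need more examples than inefficient ones. Klivans and Sherstov (2009) used polynomial threshold functions to express lattice decryption.

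The closest techniques come from learning one noisy halfspace. Daniely (2016) represents a periodic function by a polynomial on its typical range and treats the remaining inputs as noise. Diakonikolas et al. (2022) and Tiegel (2023) obtain lattice-based hardness along similar lines. Lemma 3 is a version of their idea. We also use the device of giving each example a private coordinate (Freund and Schapire, 1999), and our block tests are in the spirit of locality-sensitive hashing (Indyk and Motwani, 1998). The new step is to turn the noise into a hidden choice of order in a noise-free problem.

We use the following case of the assumption of Diakonikolas et al. (2022) on the LWE problem of Regev (2009). Let $p$ be the least prime that is at least $n^2$. Let $\chi$ be the distribution on $\mathbb Z$ with $\chi(z)\propto\exp(-\pi z^2/\sigma^2)$, where $\sigma=c\sqrt n$ for a sufficiently large constant $c$.

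**Assumption 1 (Near-exponential LWE)** *For every $\beta<1$, no randomized algorithm running in time $2^{n^\beta}$ distinguishes the following two sources with advantage at least $1/100$ for all large $n$:*

- *independent samples $(a,\langle a,u\rangle+\xi \bmod p)$, where $a\in\mathbb Z_p^n$ is uniform, $\xi\sim\chi$, and the secret $u\in\mathbb Z_p^n$ is chosen uniformly once;*
- *independent uniform elements of $\mathbb Z_p^n\times\mathbb Z_p$.*

The tail bound $\Pr(|\xi|>z)\le2\exp(-\pi z^2/\sigma^2)$ (Banaszczyk, 1995) gives $\Pr(|\xi|>p/16)\le2^{-n}$ for large $n$.

## 3. The Price of an Unknown Order for Multiclass Classification

### 3.1 Elimination Chains

An *elimination chain* tests the classes in order and predicts the first class whose linear score is positive. Each classifier therefore only has to separate its class from the later ones. This is a perceptron decision list. It differs from the multiclass chain of Liu, Tsang and Müller (2017), which passes predictions on as features, and the theorem of this section concerns elimination chains only.

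**Definition 2** *Let $\mathcal D$ be a distribution over instances $\mathbf x$ and $q$ classes, and let $R=\sup\|\mathbf x\|$ on its support. For a class $j$ and a set $S\not\ni j$ of earlier classes, the cost $c_j(S)$ is the infimum of $\|\mathbf w\|^2$ over all $\mathbf w$ such that, on the support, $\langle\mathbf w,\mathbf x\rangle\ge1$ for class $j$ and $\langle\mathbf w,\mathbf x\rangle\le-1$ for classes outside $S\cup\{j\}$. For an order $\pi$, put*

$$
\Lambda_\pi=R^2\sum_{k=1}^q c_{\pi(k)}\big(\{\pi(1),\dots,\pi(k-1)\}\big),\qquad \Lambda(\mathcal D)=\min_\pi\Lambda_\pi. \tag{1}
$$

The cost is the inverse squared margin. It is infinite if no separator exists.

### 3.2 A Source of Hard Examples

Fix $\delta\in(0,1)$. We may take $\delta$ rational, since decreasing it strengthens our theorems. Throughout, $n$ is sufficiently large, and

$$
r=\lceil n^{\delta/3}\rceil,\qquad \ell=\lceil n/r\rceil,\qquad M=p^{8\ell+8},\qquad \eta=2r\exp(-2\ell/r^2).
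$$

Then $\log M=\Theta(n^{1-\delta/3}\log n)$ and $\log(1/\eta)=\Theta(n^{1-\delta})$. Since $(1-\delta/3)(1-\delta)<1-\delta$, for every constant $C$ and all $q,m\le M^{O(1)}$ we have

$$
2^{(\log q)^{1-\delta}}(\log m)^C\le\eta^{-o(1)}. \tag{2}
$$

Given a secret $u$, an *item* is a triple $(a,b,s)$, where $a\in\mathbb Z_p^n$ and $s\in\{0,1\}$ are uniform and independent, and

$$
b=\langle a,u\rangle+\xi+s\,\frac{p-1}2 \pmod p,\qquad \xi\sim\chi.
$$

For $z\in\mathbb Z_p$, let $[z]$ be the representative of $z/p$ modulo $1$ in $(-1/2,1/2)$. Pad $a$ and $u$ with zeros to length $r\ell\le2n$. Split them into blocks $a_I,u_I\in\mathbb Z_p^\ell$, for $I=1,\dots,r$. For each block $I$ and each $\omega\in\mathbb Z_p^\ell$, define the *flag*

$$
f_{I,\omega}(a)=\begin{cases}1&\text{if }\big|\sum_{i=1}^\ell[a_{I,i}\,\omega_i]\big|>\ell/r,\\0&\text{otherwise.}\end{cases}
$$

All flags can be computed without $u$. Call an item *exceptional* if $f_{I,u_I}(a)=1$ for some $I$. By the triangle inequality, every other item satisfies

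$$
\Big|\sum_{i=1}^{r\ell}[a_iu_i]\Big|\le\ell. \tag{3}
$$

### 3.3 Analysis

We first construct a linear rule that recovers $s$, except possibly on exceptional items with $s=1$.

**Lemma 3** *There is a map $\phi(a,b)$ into vectors of dimension at most $M$ and norm at most $1$, computable in time $M^{O(1)}$ without $u$, with the following property. For each $u$ there is a vector $\theta$ with $\|\theta\|\le M$ such that, on every item with $|\xi|\le p/16$, the score $P=\langle\theta,\phi(a,b)\rangle$ satisfies:*

1. *$P\ge1$ if $s=0$;*
2. *$P\le-1$ if $s=1$ and the item is not exceptional.*

**Proof** Put $L=[b]-\sum_i[a_iu_i]$. Modulo $1$, this equals $s/2+(\xi-s/2)/p$, and $|\xi-s/2|/p\le1/8$. Hence there is an integer $j\equiv s\pmod 2$ with $|8L-4j|\le1$. Let $K=2\ell+2$, and define

$$
P=\prod_{k=-K}^{K-1}(8L-4k-2).
$$

The factor indexed by $k$ is at least $1$ if $k<j$, and at most $-1$ if $k\ge j$. Thus $|P|\ge1$. The number of negative factors is $K-j$ if $|j|\le K$, and is $0$ or $2K$ otherwise.

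If $s=0$, then $j$ is even, so this number is even and $P\ge1$. If $s=1$ and the item is not exceptional, (3) gives $|L|\le\ell+1/2$. Then $|j|\le2\ell+1$ and $K-j$ is odd, so $P\le-1$.

It remains to write $P$ as a linear function. Let

$$
\psi=\Big(1,\ [b],\ \big([a_iz]\big)_{i\le r\ell,\ z\in\mathbb Z_p}\Big).
$$

Its dimension is at most $2np+2\le p^2$, and its entries have absolute value at most $1$. So $\|\psi\|\le p$. The factor indexed by $k$ equals $\langle\theta_k,\psi\rangle$ for a vector $\theta_k$ with

$$
\|\theta_k\|^2\le(8\ell+10)^2+64(r\ell+1)\le p^2.
$$

Set $\phi=p^{-2K}\psi^{\otimes2K}$ and $\theta=p^{2K}\bigotimes_k\theta_k$. Then $P=\langle\theta,\phi\rangle$ and $\|\phi\|\le1$. Both $\|\theta\|$ and the dimension are at most $p^{4K}=M$. ■

A *population* of size $T$ consists of a uniform secret $u$ and $T$ independent items $(a_t,b_t,s_t)$. It is *good* if all its noise terms have absolute value at most $p/16$ and

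$$
\sum_{t=1}^T\sum_{I=1}^r f_{I,u_I}(a_t)\le100\,\eta T. \tag{4}
$$

**Lemma 4** *If $T\le M^{O(1)}$, a population is good with probability at least $0.98$.*

**Proof** Fix $u$ and $I$. The terms $[a_{I,i}u_{I,i}]$ are independent, have mean zero and lie in an interval of length $1$. By Hoeffding's inequality, $\Pr(f_{I,u_I}(a)=1)\le2\exp(-2\ell/r^2)$. The left side of (4) therefore has mean at most $\eta T$. By Markov's inequality, (4) fails with probability at most $0.01$. Some noise term is too large with probability at most $T2^{-n}=o(1)$. ■

The next lemma says that seeing one percent of a population does not help an efficient algorithm with the rest.

**Lemma 5** *Suppose Assumption 1 holds. Let $100\le T\le M^{O(1)}$ and $m=\lfloor T/100\rfloor$. Encode item $t$ as an example $(\mathbf x_t,\mathbf y_t)$ in time $M^{O(1)}$, computing $\mathbf x_t$ from $(t,a_t,b_t)$ and $\mathbf y_t$ from $(t,a_t,b_t,s_t)$. Let $\mathcal A$ run in time $M^{O(1)}$, receive $m$ of these examples drawn uniformly with replacement, and guess $s_t$ from $\mathbf x_t$ for an independent uniform $t$. Then, for infinitely many $n$, there is a good population on which $\mathcal A$ errs with probability at least $0.46$.*

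The proof is in Appendix A.

**Theorem 6** *Suppose Assumption 1 holds. Fix $\delta\in(0,1)$, an integer $C\ge1$ and an efficient multiclass learner. For infinitely many $q$, there are a distribution $\mathcal D$ with $q$ classes and a sample size*

$$
m\ge2^{(\log q)^{1-\delta}}\,\Lambda(\mathcal D)\,(\log m)^C
$$

*at which the learner's error is at least $2/5$. Here $\Lambda$ refers to elimination chains.*

**Proof** Let $g=\lceil\eta^{-1/2}\rceil$ and $T=gM^2$. Since $g\le M$, we have $T\le M^3$. Divide the indices $1,\dots,T$ into $M^2$ groups of size $g$, and let $G(t)\in\{1,\dots,M^2\}$ be the group of $t$. Give item $t$ class $0$ if $s_t=0$, and class $G(t)$ otherwise. Thus $q=M^2+1$. Let $\mathcal D$ be uniform on these $T$ examples, with instances

$$
\mathbf x_t=\big(1,\ \mathbf e_t,\ \mathbf e_{G(t)},\ \phi(a_t,b_t)\big).
$$

Then $R^2\le4$. For a good population, order the classes in three stages.

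*Stage 1: classes whose group contains an exceptional item.* By (4), there are at most $100\eta T$ of them. For each, put weight $2$ on the private coordinates of its examples and weight $-1$ on the constant. This separates it from all other classes at cost at most $4g+1\le5g$.

*Stage 2: class $0$.* Every example of a later class has $s=1$ and is not exceptional. By Lemma 3, the weights $\theta$ separate class $0$ at cost at most $M^2$.

*Stage 3: the remaining classes.* Among the remaining examples, the class equals the group. Weight $2$ on the group coordinate and $-1$ on the constant suffice, at cost $5$.

Using $g\le2\eta^{-1/2}$ and $M^2\le\sqrt\eta\,T$, we obtain

$$
\Lambda(\mathcal D)\le4\big(500\,\eta gT+6M^2\big)\le4024\sqrt\eta\,T.
$$

By (2), $m=\lfloor T/100\rfloor$ satisfies the inequality in the theorem. A correct class prediction determines $s_t$, so Lemma 5 gives the claimed error. ■

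**Remark.** This proof relies on the fact that an eliminated class disappears from later problems. It also uses nearly as many classes as examples, so it cannot tolerate an arbitrary additive polynomial in $q$. The next construction removes both limitations for multi-label chains.

## 4. The Price of an Unknown Order for Multi-label Classification

### 4.1 Classifier Chains

We now use the model of Liu, Tsang and Müller (2017, Section 4). Each classifier is linear in the instance and the earlier labels, and must be correct on all examples.

**Definition 7** *Let $\mathcal D$ be a distribution on $\mathbb R^d\times\{0,1\}^q$, and let $R=\sup\|(\mathbf x,\mathbf y)\|$ on its support. For a label $j$ and a set $S\not\ni j$ of earlier labels, put*

$$
c_j(S)=\inf\big\{\|\mathbf w\|^2:\ (2y_j-1)\langle\mathbf w,(\mathbf x,\mathbf y_S)\rangle\ge1\text{ on the support}\big\}.
$$

*Define $\Lambda_\pi$ and $\Lambda(\mathcal D)$ by (1).*

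Thus $\Lambda_\pi$ is the quantity $R^2Q'$ of their Theorem 13, with margins measured on the whole support. Margins on a training sample can only be larger. The *Hamming loss* of a prediction is its fraction of wrong labels. It is at most the *subset error*, which equals $1$ whenever any label is wrong.

### 4.2 The Hard Distribution

Let $N=rp^\ell$ be the number of flags, and put $q=N^2$. For large $n$, we have $q\le M\le N^9$. The labels of an item are:

- the $N$ *flag labels* $y_{I,\omega}=s\cdot f_{I,\omega}(a)$;
- $q-N$ copies of $s$.

Let $\mathbf f(a)$ be the vector of all flags. The instance of item $t$ is

$$
\mathbf x_t=\big(N,\ N\mathbf e_t,\ N\phi(a_t,b_t),\ \mathbf f(a_t)\big).
$$

Let $\mathcal D$ be uniform on the $T$ examples of a population. Then $R^2\le3N^2+N+q\le5N^2$.

The encoding does not use $u$, and it treats all candidate blocks $\omega$ alike. The secret enters only through the items themselves and through the order that we now analyze.

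### 4.3 Analysis

**Theorem 8** *Suppose Assumption 1 holds. Fix $\delta\in(0,1)$, an integer $C\ge1$ and an efficient multi-label learner. For infinitely many $q$, there are a distribution $\mathcal D$ with $q$ labels and a sample size $m\le q^{C+13}$ such that*

$$
m\ge\Big(2^{(\log q)^{1-\delta}}\,\Lambda(\mathcal D)+q^C\Big)(\log m)^C, \tag{5}
$$

*and the learner's Hamming loss is at least $2/5$. Every label of $\mathcal D$ is a linear threshold function of $\mathbf x$ alone.*

The proof rests on the following bound for the best chain.

**Lemma 9** *For a good population, $\Lambda(\mathcal D)\le2000\,\eta T+q^{11}$.*

**Proof** Order the labels in three stages.

*Stage 1: the $r$ labels $y_{I,u_I}$.* Let $n_I$ be the number of examples with $y_{I,u_I}=1$. Put weight $2/N$ on their private coordinates and weight $-1/N$ on the constant coordinate. The score is exactly $2y_{I,u_I}-1$, and the cost is at most $(4n_I+1)/N^2$. By (4), the total cost of this stage is at most $(400\eta T+r)/N^2$.

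*Stage 2: one copy of $s$.* With $P$ as in Lemma 3, use the score

$$
h=-P+(M+1)\sum_{I=1}^r y_{I,u_I}.
$$

There are three cases.

- If $s=0$, every flag label vanishes, so $h=-P\le-1$.
- If $s=1$ and the item is not exceptional, the sum vanishes, so $h=-P\ge1$.
- If $s=1$ and the item is exceptional, the sum is at least $1$. Since $|P|\le\|\theta\|\|\phi\|\le M$, again $h\ge1$.

The weights are $-\theta/N$ on the block $N\phi$, and $M+1$ on each of $r$ earlier labels. The cost is at most $M^2/N^2+r(M+1)^2\le5rM^2$.

*Stage 3: all remaining labels.* For another copy of $s$, use $2s-1$. For a flag label, use $2s+2f_{I,\omega}(a)-3$, which is $1$ when $y_{I,\omega}=1$ and at most $-1$ otherwise. These scores are linear in $\mathbf x$ and the label from Stage 2. Each costs at most $8+9/N^2\le9$.

Adding the costs and using $M\le N^9$ gives, for large $n$,

$$
\Lambda(\mathcal D)\le5N^2\Big(\frac{400\eta T+r}{N^2}+5rM^2+9N^2\Big)\le2000\,\eta T+N^{22}.
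$$

Since $N^{22}=q^{11}$, the lemma follows. ■

**Proof (of Theorem 8).** Take $T=q^{C+13}$ and $m=\lfloor T/100\rfloor$. Then $T\le M^{O(1)}$, and the encoding of Section 4.2 satisfies the conditions of Lemma 5. The learner's input has $M^{O(1)}$ bits, so it runs in time $M^{O(1)}$.

To guess $s_t$, run the learner and read its prediction for a uniformly random copy of $s$. By Lemma 5, for infinitely many $n$ there is a good population on which this guess is wrong with probability at least $0.46$. The copies form a fraction $1-1/N$ of the labels. The Hamming loss is therefore at least $0.46(1-1/N)\ge2/5$.

For this population, Lemma 9, equation (2) and the inequality $2^{(\log q)^{1-\delta}}\le q$ bound the right side of (5) by

$$
2000\,\eta^{1-o(1)}T+(q^{12}+q^C)(\log m)^C=o(T).
$$

This proves (5) for large $n$. Finally, the private coordinates separate each label on its own, as in Stage 1. ■

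**Remark.** The order in Lemma 9 is what makes the repair cheap. Correcting $P$ directly through private coordinates could cost about $M^2/N^2$ for every exceptional item. In the chain, marking an item costs $O(1/N^2)$, and the large weight $M+1$ is paid only $r$ times, independently of $T$. Moreover, $r\le(\log q)^\delta$ for large $n$, so very few labels need to be placed correctly.

**Discussion of the Assumption.** A stronger assumption gives a larger factor. Suppose that, for some integer $\kappa\ge1$, Assumption 1 holds with time $2^{n/(\log n)^\kappa}$. Take $r=\lceil(\log n)^{\kappa+2}\rceil$ instead. The reduction then runs in time $M^{O(1)}=2^{O(n/(\log n)^{\kappa+1})}$, and in both constructions

$$
\log(1/\eta)=\Theta\big(\log q/(\log\log q)^{2\kappa+5}\big).
$$

The same proofs give Theorems 6 and 8 with the factor $q^{1/(\log\log q)^{2\kappa+6}}$.

## 5. Easy-to-hard Learning Algorithms

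The results of this section apply to both kinds of chain, and assume that $\Lambda$ is finite. In the multi-label case, error means subset error.

We use the perceptron theorem (Novikoff, 1962). If inputs have norm at most $R$ and some $\mathbf w$ gives every input a signed score of at least $1$, the perceptron makes at most $R^2\|\mathbf w\|^2$ updates.

### 5.1 Known Order and Exhaustive Search

**Proposition 10** *Given an order $\pi$, an efficient learner has error at most $\Lambda_\pi/m$. Without being given an order, a learner whose running time is $q!$ times a polynomial has error at most $3(\Lambda+\log q!)/m$.*

**Proof** Process the sample once, with one perceptron for each position. For multi-label data, train each perceptron on the true earlier labels. For multiclass data, train it only on examples of its own class or a later one. If no perceptron errs on an example, the chain predicts that example correctly. The chain therefore makes at most $\Lambda_\pi$ mistakes. Predicting with the chain held before a uniformly random round gives error at most $\Lambda_\pi/m$.

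For the second claim, run this procedure for all $q!$ orders, each with initial weight $1$. Predict by weighted plurality, and halve the weight of each wrong chain (Littlestone and Warmuth, 1994). Every mistake of the plurality multiplies the total weight by at most $3/4$, while the best chain keeps weight at least $2^{-\Lambda}$. There are at most $(\Lambda+\log q!)/\log(4/3)$ such mistakes. Again, use a uniformly random round. ■

In particular, on the distribution and sample size of Theorem 8, perceptrons trained in the best order have subset error at most $2^{-(\log q)^{1-\delta}}$.

### 5.2 Greedy Algorithm

Let $\hat c_j(S)$ and $\hat\Lambda_\pi$ be the costs computed on the training sample, with $R$ unchanged. Then $\hat c_j(S)\le c_j(S)$, and both costs are nonincreasing in $S$. Each $\hat c_j(S)$ is the value of a convex quadratic program, and can be computed in polynomial time (Kozlov et al., 1980).

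**Lemma 11** *Suppose a procedure maps every sample of size $m\ge2$ from $\mathcal D$ to an order $\pi$ with $\hat\Lambda_\pi\le B$. With polynomial additional time, one obtains a chain with error $O\big((B+q)\log(qm)/m\big)$.*

**Proof** We use sample compression (Littlestone and Warmuth, 1986). Train the perceptrons in order $\pi$ until they fit the sample, stopping if more than $m$ updates occur. The bound is trivial if $B>m/2$, so suppose $B\le m/2$.

The resulting chain is correct on the sample. It is described by $\pi$ and at most $B$ pairs, each naming a classifier and an example index. There are at most $H=q!\,(qm+1)^{B}$ descriptions. For a fixed description, the chain depends on at most $m/2$ examples. If its error exceeds $\varepsilon$, it fits all the other examples with probability at most $e^{-\varepsilon m/2}$. A union bound and integration over $\varepsilon$ give expected error at most $2(\ln H+1)/m$. ■

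The greedy algorithm of Liu, Tsang and Müller (2017) repeatedly appends the remaining label or class with the largest margin.

**Proposition 12** *Greedy ordering followed by perceptron training is efficient and has error $O\big((q\Lambda+q)\log(qm)/m\big)$.*

**Proof** Suppose the set $S$ has been chosen. Let $j$ be the first element of the best order that is outside $S$. All its predecessors in that order belong to $S$, so $R^2\hat c_j(S)\le\Lambda$. The greedy choice costs no more. Summing over the $q$ steps gives $\hat\Lambda_\pi\le q\Lambda$, and Lemma 11 applies. ■

### 5.3 Dynamic Programming Algorithm

**Corollary 13** *Under Assumption 1, there is no $\delta\in(0,1)$ for which a polynomial-time algorithm, on every separable multi-label sample, finds an order whose sum of inverse squared margins is within a factor $2^{(\log q)^{1-\delta}}$ of the minimum.*

**Proof** Such an algorithm would satisfy Lemma 11 with $B=2^{(\log q)^{1-\delta}}\Lambda$. Apply Theorem 8 with $C=2$ to the resulting learner. By (5), $q\le m$ and its error is $O(1/\log m)$. This contradicts the lower bound $2/5$. ■

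Theorem 17 of Liu, Tsang and Müller (2017) states that their algorithm CC-DP finds an optimal order using polynomially many margin computations. With margins as defined here, that statement is incompatible with Assumption 1. The recursion keeps only one set of predecessors for each last label and length. Later margins depend on that whole set, and the cheapest set so far need not be the most useful one afterwards.

## 6. Conclusion

Knowing the best order of a classifier chain can be worth an almost polynomial factor in sample size. Under near-exponential LWE, no efficient learner recovers this advantage on all separable multi-label problems, whatever its architecture and whatever fixed polynomial in the number of labels is added to its sample. The same factor separates efficient multiclass learners from the best elimination chain, when no additive term is allowed.

Two questions remain. For multi-label chains, we place the loss between $2^{(\log q)^{1-\delta}}$ and about $q$, and we do not prove that greedy ordering is optimal or that a fixed power of $q$ is unavoidable. For multiclass problems, our lower bound does not cover chains that pass class predictions on as features.

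## Appendix A. Proof of Lemma 5

**Proof** We build a distinguisher for Assumption 1. Given $T$ samples $(a_t,b'_t)$, it draws independent uniform bits $s_t$ and sets

$$
b_t=b'_t+s_t(p-1)/2\pmod p.
$$

It encodes the triples, and draws $m$ training indices and a test index $t^*$ independently and uniformly. It runs $\mathcal A$, and accepts if the guess equals $s_{t^*}$. Its running time is $M^{O(1)}\le2^{n^{1-\delta/6}}$ for large $n$.

Suppose the samples are uniform. Then all the pairs $(a_t,b_t)$ are independent of all the bits $s_t$. The test index occurs among the training indices with probability at most $0.01$. Otherwise, $s_{t^*}$ is independent of everything $\mathcal A$ receives. The acceptance probability is therefore at most $0.505$.

Suppose instead that the samples come from LWE. Then the triples form a random population. By Assumption 1, for infinitely many $n$ the acceptance probability is below $0.515$, so $\mathcal A$ errs with probability above $0.485$. By Lemma 4, populations that are not good contribute at most $0.02$ to this probability. Hence some good population has error at least $0.46$. ■
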